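\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Dn}{\mathcal{D}_n}
\newcommand{\clip}{\mathsf{clip}}
\newcommand{\dm}{d_{\mathrm{model}}}
\newcommand{\df}{d_{\mathrm{ffn}}}
\newcommand{\RICL}{\mathcal{R}^{\mathrm{ICL}}_{\mu}}
\def\hat{\widehat}
\def\tilde{\widetilde}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}

\title{Optimal In-context Adaptivity of Transformers\\ via H\"older's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Transformers pretrained on a finite mixture of Besov or multi-index regression tasks. Ma, Wang and Samworth showed that such a Transformer attains the optimal prediction rate of each mixture component, uniformly over a chi-squared ball of test distributions and with a constant that is free of the radius of the ball. We give a short proof of this theorem. Its main step is an application of H\"older's inequality that bounds the expected posterior density pointwise. This replaces the general theory of posterior contraction, together with its tests and its covers of the regression classes. A second application of H\"older's inequality rules out the harder mixture components and also yields the matching lower bound. On the Transformer side, an exact factorisation through power sums replaces the approximate computation of Bayes' formula. The conclusions are slightly stronger than the original ones: two blocks and model dimension $d+2n+2$ suffice for $n$ examples in dimension $d$, and the lower bound holds for every absolutely continuous distribution shift.
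\end{abstract}

\section{Introduction}

A pretrained Transformer \citep{vaswani2017attention} can often solve a new prediction problem from a few examples placed in its prompt, with its weights held fixed \citep{brown2020language}. This is known as \emph{in-context learning} (ICL). Pretraining mixes easy tasks with hard ones, and the tasks met later need not follow the pretraining distribution. One would therefore like to know that easy tasks are still learned quickly, even after a distribution shift. For nonparametric regression, \citet{ma2025} established the following guarantee, which we state precisely in Section~\ref{sec:main}.

\begin{center}
\fbox{\parbox{0.9\textwidth}{\textbf{Informal theorem.}\;
\emph{Pretrain a large enough Transformer on enough tasks from a mixture of smoothness levels and effective dimensions. Given $n$ examples from a test task of smoothness $\beta$ and effective dimension $r$, its excess risk is of order $n^{-2\beta/(2\beta+r)}$, under any shift of bounded $\chi^2$-divergence. No predictor has a better rate, even one that knows the test distribution.}}}
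\end{center}

Their strategy, which we keep, is to show that the Transformer learns the posterior mean of the regression function, and that this posterior mean converges at the right rate. For the first part, they approximate the numerator and denominator of Bayes' formula by Monte Carlo sums and track the errors through three Transformer blocks. For the second, they modify the proof of the model selection theorem of \citet{ghosal2008} to obtain exponential tails, and then check its five conditions for each of their two priors. The lower bound uses a further general theorem, due to \citet{chen2016}.

The observation behind our proof is as follows. Let $q_g$ be the density of the examples when the regression function is $g$, and let $m$ be their marginal density under the prior. If the truth is $h$, then the posterior density at $g$, relative to the prior, has expectation
\begin{equation}\label{eq:key}
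\int \frac{q_hq_g}{m}\;\le\;
\Bigl(\int\frac{q_h^3}{m^2}\Bigr)^{1/4}
\Bigl(\int\frac{q_g^3}{m^2}\Bigr)^{1/4}
\Bigl(\int\sqrt{q_hq_g}\Bigr)^{1/2}
\end{equation}
by H\"older's inequality. The last factor is exponentially small when $g$ is far from $h$. The first two are controlled by the prior mass near $h$ and near $g$. Contraction arguments normally use a prior mass bound at the truth only. Here the same bound holds at every point of each mixture component, and using it at $g$ as well leaves nothing to test or to cover.

\subsection{Contributions}
\begin{itemize}[leftmargin=2em]
\item In Section~\ref{sec:tf}, we show that pretraining recovers the posterior mean. The approximation argument uses only that this function is bounded and symmetric in the examples. The estimation argument uses a uniform law of large numbers in place of an oracle inequality.
\item In Section~\ref{sec:upper}, we derive the rate of the posterior mean from~\eqref{eq:key} and a two-sided small-ball estimate, treating both priors at once. This proves the main results of \citet[Theorems~4.2 and~4.3]{ma2025} in full.
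\item In Section~\ref{sec:lower}, we obtain their lower bound (their Theorem~4.4) from the estimates already proved, and remove its assumption that the shift has a bounded density.
\end{itemize}
No lemma of \citet{ma2025}, and no theorem on posterior contraction or Bayes risk, is assumed. Beyond elementary facts, we import standard properties of wavelets and the four general results (F1)--(F4) stated in Appendix~\ref{app:tf}.

\subsection{Related work}

\textbf{In-context learning}\;\;
The Bayesian interpretation of ICL was put forward by \citet{xie2022}, among others. The only earlier proof that we know of the theorem above is that of \citet{ma2025}. Besides its overall strategy, we retain its risk decomposition, its use of o-minimality to handle unbounded weights \citep[see also][]{karpinski1997,kratsios2026}, and the outline of its prior mass calculations. \citet{wakayama2026} give quantitative bounds for Transformers with uniform attention, under a H\"older condition on the Bayes predictor and a separation condition on the task families. \citet{cannella2026} apply posterior contraction to pretrained empirical Bayes estimators. Another line of work makes the Transformer imitate a specific estimator, such as basis regression \citep{kim2024}, local polynomials \citep{ching2026} or Lepski's method \citep{anato2026}. This gives explicit network sizes, in settings different from the one studied here. Our representation of symmetric functions by power sums comes from \citet{zaheer2017}; see also \citet{wagstaff2019}.

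\medskip\noindent
\textbf{Posterior contraction theory}\;\;
The classical route to contraction rates combines prior mass with metric entropy \citep{ghosal2000,ghosal2008}. Tests can be replaced by fractional moments of likelihood ratios \citep{zhang2006,walker2007,xing2008}, but for the ordinary posterior these arguments still sum over a cover of the model. Prior mass alone suffices for tempered posteriors \citep{zhang2006,bhattacharya2019}, whereas pretraining targets the ordinary one. For a discrete prior, bounding the left-hand side of~\eqref{eq:key} by a Hellinger affinity is a familiar step in the analysis of posterior sampling; see \citet{barnum2002} for a quantum version. We have not seen~\eqref{eq:key} itself used for contraction rates. Our second use of H\"older's inequality is a moment form of remote contiguity \citep{kleijn2021}. It expresses the known principle that sets of very small prior mass receive little posterior mass \citep{ghosal2007,castillo2008}, and its use for the lower bound is a Fano-type argument in the spirit of \citet{chen2016}.

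\section{Problem set-up and risk decomposition}\label{sec:setup}

Let $P_X$ be a distribution on a compact set $\mathcal{X}\subseteq\R^d$, write $\|\cdot\|$ for the $L^2(P_X)$ norm, and fix $\sigma>0$. For $g:\mathcal{X}\to\R$, let $P_g$ be the law of $(X,g(X)+\xi)$, where $X\sim P_X$ and $\xi\sim N(0,\sigma^2)$ are independent. Under $\E_g$, the examples $\Dn=(X_i,Y_i)_{i=1}^n$ and the query pair $(X,Y)$ are independent draws from $P_g$. The \emph{pretraining prior} is a finite mixture
\[
\pi=\sum_{a\in\mathcal{A}}\lambda_a\pi_a,\qquad \lambda_a>0,
\]
where $\pi_a$ is a distribution on a set $\mathcal{G}_a$ of continuous functions that is compact in the uniform norm. Put $\mathcal{G}\coloneqq\bigcup_a\mathcal{G}_a$ and $R\coloneqq\sup_{g\in\mathcal{G}}\|g\|_\infty$.\footnote{\citet{ma2025} place their distributions on the laws $P_g$. A test distribution with density $w$ in that formulation is the image of the distribution $w(P_g)\,\dd\pi_a(g)$ on functions, which has the same $\chi^2$-divergence and the same risks. So nothing is lost by working with $g$.}

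The pretraining data $(\Dn^{(t)},X^{(t)},Y^{(t)})_{t=1}^T$ are independent copies of $(\Dn,X,Y)$, each generated from its own $g\sim\pi$. Given a class $\mathcal{F}$ of predictors, let $\hat f_T\in\mathcal{F}$ be any measurable choice of minimiser of
\[
\hat{\mathcal{R}}_T(f)\coloneqq\frac1T\sum_{t=1}^T\bigl\{Y^{(t)}-f(X^{(t)},\Dn^{(t)})\bigr\}^2 .
\]
Since the infimum need not be attained, we also allow $\hat f_T$ to miss it by at most $1/T$. Set $\clip_R(y)\coloneqq(-R)\vee(y\wedge R)$ and $\tilde f_T\coloneqq\clip_R\circ\hat f_T$. For a \emph{test distribution} $\mu$ on $\mathcal{G}$, the \emph{ICL excess risk} of a predictor $f$ is
\[
\RICL(f)\coloneqq\E\int\E_g\bigl[\{f(X,\Dn)-g(X)\}^2\bigr]\,\dd\mu(g),
\]
where the outer expectation is over the pretraining data, which are independent of the test data.

With respect to $(P_X\otimes\mathrm{Leb})^{\otimes n}$, the conditional and marginal densities of $\Dn$ at $D=(x_i,y_i)_{i=1}^n$ are the positive functions
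\[
q_g(D)\coloneqq\prod_{i=1}^n\phi_\sigma\bigl(y_i-g(x_i)\bigr)
\quad\text{and}\quad m(D)\coloneqq\int q_g(D)\,\dd\pi(g),
\]
where $\phi_\sigma$ is the $N(0,\sigma^2)$ density. Integrals with no measure shown are taken with respect to $(P_X\otimes\mathrm{Leb})^{\otimes n}$. The \emph{posterior regression function} is
\begin{equation}\label{eq:gpi}
g_\pi(x,D)\coloneqq\int g(x)\frac{q_g(D)}{m(D)}\,\dd\pi(g).
\end{equation}
It is bounded by $R$, it is symmetric in the $n$ examples, and $g_\pi(X,\Dn)=\E(Y\mid X,\Dn)$ when $g\sim\pi$. We measure the distance of a predictor from it by
\[
\mathcal{E}(f)\coloneqq\E\int\E_g\bigl[\{f(X,\Dn)-g_\pi(X,\Dn)\}^2\bigr]\,\dd\pi(g).
\]
Finally, $\chi^2(\mu,\pi_b)\coloneqq\int(\dd\mu/\dd\pi_b)^2\,\dd\pi_b-1$ if $\mu\ll\pi_b$, and it is infinite otherwise. The next bound is a form of \citet[Proposition~2.1]{ma2025}, and is proved in Appendix~\ref{app:decomp}.

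\begin{prop}\label{prop:decomp}
If $b\in\mathcal{A}$ and $\chi^2(\mu,\pi_b)\le\kappa$, then
\[
\RICL(\tilde f_T)\le4R\sqrt{(\kappa+1)\,\mathcal{E}(\tilde f_T)/\lambda_b}
+2\sup_{h\in\mathcal{G}_b}\E_h\|g_\pi(\cdot,\Dn)-h\|^2 .
\]
\end{prop}

Section~\ref{sec:tf} shows that the first term can be made as small as we wish. Section~\ref{sec:main} bounds the second, which involves neither $\kappa$ nor the Transformer.

\section{Transformers, approximation and learnability}\label{sec:tf}

\subsection{Transformers}

We use the architecture of \citet{ma2025}. A prompt $(x,D)$ is encoded as an $(n+1)\times\dm$ matrix whose $i$th row is $(x_i^\top,y_i,0,\ldots,0,0)$ for $i\le n$, and whose last row is $(x^\top,0,0,\ldots,0,1)$. Thus there are $\dm-d-2$ padding columns, followed by a column that flags the query. A \emph{block} applies first an attention layer and then a feed-forward (FFN) layer:
\begin{align*}
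Z&\mapsto Z+\sum_{j=1}^H\mathsf{Softmax}\biggl(\frac{ZQ_jK_j^\top Z^\top}{\sqrt{\dm}}\biggr)ZV_j,
&
Z&\mapsto Z+\rho(ZW_1+1_{n+1}v^\top)W_2 .
\end{align*}
The parameters $Q_j,K_j,V_j\in\R^{\dm\times\dm}$, $W_1,W_2^\top\in\R^{\dm\times\df}$ and $v\in\R^{\df}$ are unrestricted. The softmax acts on rows, and the activation $\rho$ acts on entries. It is one of $\mathsf{ReLU}(z)=z\vee0$, $\mathsf{GELU}(z)=z\Phi(z)$ and $\mathsf{SiLU}(z)=z/(1+e^{-z})$, where $\Phi$ is the standard normal distribution function. From now on, $\mathcal{F}=\mathcal{F}(L,H,\dm,\df)$ is the class of predictors that apply $L$ blocks and return entry $(n+1,d+1)$ of the result.

\subsection{Approximation and learnability}

Two blocks are enough to approximate $g_\pi$, and only the FFN width has to grow with the accuracy.

\begin{thm}\label{thm:approx}
For every $n\in\mathbb{N}$ and $\epsilon>0$, there is $\df^\circ\in\mathbb{N}$ such that $\inf_{f\in\mathcal{F}}\mathcal{E}(f)\le\epsilon^2$ whenever $L\ge2$, $H\ge1$, $\dm\ge d+2n+2$ and $\df\ge\df^\circ$.
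\end{thm}

The reason is that $n$ averaged features determine the examples up to their order, and hence determine $g_\pi(\cdot,\Dn)$. One FFN layer computes the features, uniform attention averages them, and a second FFN layer decodes the average. The next result says that pretraining eventually does as well as the best member of the class.

\begin{prop}\label{prop:learn}
For every fixed $n$ and every fixed architecture,
$\limsup_{T\to\infty}\mathcal{E}(\tilde f_T)\le\inf_{f\in\mathcal{F}}\mathcal{E}(f)$.
\end{prop}

Both results are proved in Appendix~\ref{app:tf}.

\section{Optimal adaptivity under distribution shift}\label{sec:main}

We now introduce the two priors, isolate the one property of them that we need, and state the main theorems. The proofs are in Appendix~\ref{app:main}.

\subsection{Besov functions and multi-index models}\label{sec:priors}

Fix $S\in\mathbb{N}$, $C_0\ge1$ and $c_0\in(0,1]$. An index $a=(\alpha,p)\in\mathcal{A}$ consists of a smoothness $\alpha\in(0,S)$ and an effective dimension $p\in\{1,\ldots,d\}$. Let $\{\Psi_{\ell,\gamma}:\ell\ge\ell_0-1,\ \gamma\in\Gamma_\ell\}$ be the tensor product basis of $L^2([0,1]^p)$ built from the $S$-regular, $S$ times continuously differentiable wavelets of \citet{cohen1993}. Here $\ell_0\in\mathbb{N}$ is the coarsest resolution, and we list the father wavelets as level $\ell_0-1$. Define the random link function
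\begin{equation}\label{eq:link}
G\coloneqq\sum_{\ell\ge\ell_0-1}\omega_\ell\sum_{\gamma\in\Gamma_\ell}\zeta_{\ell,\gamma}\Psi_{\ell,\gamma},
\qquad
\omega_\ell\coloneqq
\begin{cases}
C_02^{-\ell_0p/2}&\text{if }\ell=\ell_0-1,\\
C_02^{-\ell(\alpha+p/2)}&\text{if }\ell\ge\ell_0,
\end{cases}
\end{equation}
where the $\zeta_{\ell,\gamma}$ are independent, take values in $[-1,1]$, and have densities between $c_0/2$ and $1/(2c_0)$ there. Then $\pi_a$ is the law of $g=G\circ u$ in one of two settings.
\begin{itemize}[leftmargin=2em]
\item \emph{Besov functions.} Here $\mathcal{X}=[0,1]^d$, every index has $p=d$, and $u(x)=x$. The distribution $P_X$ is bounded below by a positive multiple of Lebesgue measure on some cube of positive side length.
\item \emph{Multi-index models.} Here $\mathcal{X}$ is the closed unit ball of $\R^d$ and $u(x)=(U^\top x+1_p)/2$, where $U$ is independent of $G$ and uniform on $V_p(\R^d)\coloneqq\{U\in\R^{d\times p}:U^\top U=I_p\}$. The distribution $P_X$ is bounded below by a positive multiple of Lebesgue measure on some ball of positive radius.
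\end{itemize}
In both cases, the support $\mathcal{G}_a$ of $\pi_a$ consists of all functions of the given form with coefficients in $[-1,1]$. Define
\begin{equation}\label{eq:rates}
s_a\coloneqq\frac p\alpha\quad\text{and}\quad\epsilon_a\coloneqq n^{-\alpha/(2\alpha+p)},
\qquad\text{so that}\qquad n\epsilon_a^2=\epsilon_a^{-s_a}=n^{s_a/(2+s_a)}\ge1 .
\end{equation}
Constants denoted by $C$ or $c$, with or without subscripts, are positive. Unless we say otherwise, they depend only on the prior, $P_X$ and $\sigma$. Those without subscripts may change from line to line.

\begin{lemma}\label{lem:balls}
In either setting, there are $C_1,c_1>0$ such that for every $a\in\mathcal{A}$,
\begin{align}
\pi_a(g:\|g-h\|_\infty\le\epsilon)&\ge\exp(-C_1\epsilon^{-s_a})
&&\text{for all }h\in\mathcal{G}_a\text{ and }\epsilon\in(0,1],\label{eq:thick}\\
\pi_a(g:\|g-h\|\le\epsilon)&\le2\exp(-c_1\epsilon^{-s_a})
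&&\text{for all measurable }h\text{ and }\epsilon>0.\label{eq:thin}
\end{align}
\end{lemma}

Wavelets and projections play no further role after this lemma.

\subsection{Upper bounds on the ICL excess risk}\label{sec:upper}

Both the upper and the lower bound are driven by the quantity
\[
J(h)\coloneqq\int\frac{q_h^3}{m^2},
\]
which measures the cost of passing from the marginal law of the examples to their law under $h$.

\begin{lemma}\label{lem:holder}
There are $C_2,c_2>0$ such that the following hold for all $n\in\mathbb{N}$.
\begin{enumerate}[label=(\alph*)]
\item If $a\in\mathcal{A}$ and $h\in\mathcal{G}_a$, then $J(h)\le\exp(C_2n\epsilon_a^2)$.
\item If $g,h\in\mathcal{G}$, then $\int q_hq_g/m\le\{J(h)J(g)\}^{1/4}\exp(-c_2n\|g-h\|^2)$.
\item If $h\in\mathcal{G}$ and $w$ is measurable with values in $[0,1]$, then $\int wq_h\le J(h)^{1/3}\bigl(\int wm\bigr)^{2/3}$.
\end{enumerate}
\end{lemma}

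Suppose that the truth is $h\in\mathcal{G}_b$. By (a) and (b), component $a$ of the posterior has almost no mass outside a ball around $h$ with radius of order $\epsilon_a\vee\epsilon_b$. If $a$ is no harder than $b$, then this is the radius we want. If $a$ is harder, then \eqref{eq:thin} and (c) show that the ball has almost no mass either. This gives the following result.

\begin{prop}\label{prop:rate}
There is $C>0$ such that, for all $n\in\mathbb{N}$ and $b\in\mathcal{A}$,
\[
\sup_{h\in\mathcal{G}_b}\E_h\|g_\pi(\cdot,\Dn)-h\|^2\le C\epsilon_b^2 .
\]
\end{prop}

Together with Sections~\ref{sec:setup} and~\ref{sec:tf}, it yields the main theorem.

\begin{thm}\label{thm:main}
In either setting of Section~\ref{sec:priors}, there is $C>0$, depending only on the prior, $P_X$ and $\sigma$, with the following property. Given $L\ge2$, $H\ge1$, $n\in\mathbb{N}$ and $\kappa>0$, there is $\df^\circ\in\mathbb{N}$ such that if $\dm\ge d+2n+2$ and $\df\ge\df^\circ$, then for all sufficiently large $T$ and all $b=(\beta,r)\in\mathcal{A}$,
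\[
\sup_{\mu\,:\,\chi^2(\mu,\pi_b)\le\kappa}\RICL(\tilde f_T)\le Cn^{-2\beta/(2\beta+r)} .
\]
\end{thm}

The Besov case, in which $r=d$, contains Theorem~4.2 of \citet{ma2025}, and the multi-index case contains their Theorem~4.3. Those results require $L\ge3$ and a model dimension above an unspecified threshold that may depend on $\kappa$.

\subsection{Lower bounds on the ICL excess risk}\label{sec:lower}

Parts (a) and (c) of Lemma~\ref{lem:holder} also show that the rate cannot be improved. The infimum below is over all measurable predictors, which may depend on $\mu$.

\begin{thm}\label{thm:lower}
In either setting of Section~\ref{sec:priors}, let $b=(\beta,r)\in\mathcal{A}$ and $\mu\ll\pi_b$. There is $c_\mu>0$, which may depend on $\mu$, such that for all $n\in\mathbb{N}$,
\[
\inf_f\RICL(f)\ge c_\mu n^{-2\beta/(2\beta+r)} .
\]
For each $\kappa>0$, a single constant serves for all $\mu$ with $\chi^2(\mu,\pi_b)\le\kappa$.
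\end{thm}

In particular, the rate in Theorem~\ref{thm:main} is optimal for every test distribution to which that theorem applies.

\section{Conclusion}

The optimal adaptivity of pretrained Transformers follows from the symmetry of the posterior mean, a uniform law of large numbers and the small-ball estimates \eqref{eq:thick} and~\eqref{eq:thin}. The proofs apply unchanged to any finite mixture as in Section~\ref{sec:setup} that satisfies these estimates with exponents $s_a>0$, and they give the rates $n^{-2/(2+s_a)}$. Since \eqref{eq:thick} implies an entropy bound by a packing argument, avoiding covers shortens the proof but does not admit larger models. Like the original argument, ours gives no explicit values for $\df^\circ$ or $T$.

\begin{thebibliography}{99}
\small

\bibitem[Anato et~al.(2026)]{anato2026}
Anato, T., Sakai, M. and Imaizumi, M. (2026) Softmax Transformers adaptively learn heterogeneous functions in in-context nonparametric regression. \emph{arXiv:2612.17155}.

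\bibitem[Barnum and Knill(2002)]{barnum2002}
Barnum, H. and Knill, E. (2002) Reversing quantum dynamics with near-optimal quantum and classical fidelity. \emph{Journal of Mathematical Physics}, \textbf{43}, 2097--2106.

\bibitem[Bhattacharya et~al.(2019)]{bhattacharya2019}
Bhattacharya, A., Pati, D. and Yang, Y. (2019) Bayesian fractional posteriors. \emph{Annals of Statistics}, \textbf{47}, 39--66.

\bibitem[Brown et~al.(2020)]{brown2020language}
Brown, T. et~al. (2020) Language models are few-shot learners. \emph{Advances in Neural Information Processing Systems}, \textbf{33}, 1877--1901.

\bibitem[Cannella et~al.(2026)]{cannella2026}
Cannella, N., Teh, A., Han, Y. and Polyanskiy, Y. (2026) Universal priors: solving empirical Bayes via Bayesian inference and pretraining. \emph{arXiv:2602.15136}.

\bibitem[Castillo(2008)]{castillo2008}
Castillo, I. (2008) Lower bounds for posterior rates with Gaussian process priors. \emph{Electronic Journal of Statistics}, \textbf{2}, 1281--1299.

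\bibitem[Chen et~al.(2016)]{chen2016}
Chen, X., Guntuboyina, A. and Zhang, Y. (2016) On Bayes risk lower bounds. \emph{Journal of Machine Learning Research}, \textbf{17}, 1--58.

\bibitem[Ching et~al.(2026)]{ching2026}
Ching, M., Popescu, I., Smith, N., Ma, T., Underwood, W.~G. and Samworth, R.~J. (2026) Efficient and minimax optimal in-context nonparametric regression with Transformers. \emph{arXiv:2601.15014}.

\bibitem[Cohen et~al.(1993)]{cohen1993}
Cohen, A., Daubechies, I. and Vial, P. (1993) Wavelets on the interval and fast wavelet transforms. \emph{Applied and Computational Harmonic Analysis}, \textbf{1}, 54--81.

\bibitem[Ghosal et~al.(2000)]{ghosal2000}
Ghosal, S., Ghosh, J.~K. and van~der Vaart, A.~W. (2000) Convergence rates of posterior distributions. \emph{Annals of Statistics}, \textbf{28}, 500--531.

\bibitem[Ghosal et~al.(2008)]{ghosal2008}
Ghosal, S., Lember, J. and van~der Vaart, A.~W. (2008) Nonparametric Bayesian model selection and averaging. \emph{Electronic Journal of Statistics}, \textbf{2}, 63--89.

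\bibitem[Ghosal and van~der Vaart(2007)]{ghosal2007}
Ghosal, S. and van~der Vaart, A.~W. (2007) Convergence rates of posterior distributions for noniid observations. \emph{Annals of Statistics}, \textbf{35}, 192--223.

\bibitem[Gin\'e and Nickl(2021)]{gine2021}
Gin\'e, E. and Nickl, R. (2021) \emph{Mathematical Foundations of Infinite-dimensional Statistical Models}. Cambridge University Press.

\bibitem[Hornik(1991)]{hornik1991}
Hornik, K. (1991) Approximation capabilities of multilayer feedforward networks. \emph{Neural Networks}, \textbf{4}, 251--257.

\bibitem[Karpinski and Macintyre(1997)]{karpinski1997}
Karpinski, M. and Macintyre, A. (1997) Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. \emph{Journal of Computer and System Sciences}, \textbf{54}, 169--176.

\bibitem[Kechris(1995)]{kechris1995}
Kechris, A.~S. (1995) \emph{Classical Descriptive Set Theory}. Springer.

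\bibitem[Kim et~al.(2024)]{kim2024}
Kim, J., Nakamaki, T. and Suzuki, T. (2024) Transformers are minimax optimal nonparametric in-context learners. \emph{Advances in Neural Information Processing Systems}, \textbf{37}, 106667--106713.

\bibitem[Kleijn(2021)]{kleijn2021}
Kleijn, B.~J.~K. (2021) Frequentist validity of Bayesian limits. \emph{Annals of Statistics}, \textbf{49}, 182--202.

\bibitem[Kratsios et~al.(2026)]{kratsios2026}
Kratsios, A., Cousins, G., S\'aez de Oc\'ariz Borde, H., Kim, B.~J. and Brugiapaglia, S. (2026) Every feedforward neural network definable in an o-minimal structure has finite sample complexity. Preprint.

\bibitem[Laskowski(1992)]{laskowski1992}
Laskowski, M.~C. (1992) Vapnik--Chervonenkis classes of definable sets. \emph{Journal of the London Mathematical Society (2)}, \textbf{45}, 377--384.

\bibitem[Ma et~al.(2025)]{ma2025}
Ma, T., Wang, T. and Samworth, R.~J. (2025) Optimal in-context adaptivity and distributional robustness of Transformers. \emph{arXiv:2510.23254}.

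\bibitem[Speissegger(1999)]{speissegger1999}
Speissegger, P. (1999) The Pfaffian closure of an o-minimal structure. \emph{Journal f\"ur die Reine und Angewandte Mathematik}, \textbf{508}, 189--211.

\bibitem[van~den Dries(1998)]{dries1998}
van~den Dries, L. (1998) \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.

\bibitem[van~der Vaart and Wellner(1996)]{vw1996}
van~der Vaart, A.~W. and Wellner, J.~A. (1996) \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Vaswani et~al.(2017)]{vaswani2017attention}
Vaswani, A. et~al. (2017) Attention is all you need. \emph{Advances in Neural Information Processing Systems}, \textbf{30}.

\bibitem[Wagstaff et~al.(2019)]{wagstaff2019}
Wagstaff, E., Fuchs, F.~B., Engelcke, M., Posner, I. and Osborne, M.~A. (2019) On the limitations of representing functions on sets. In \emph{International Conference on Machine Learning}.

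\bibitem[Wakayama and Suzuki(2026)]{wakayama2026}
Wakayama, T. and Suzuki, T. (2026) In-context learning is provably Bayesian inference: a generalization theory for meta-learning. In \emph{International Conference on Machine Learning}. \emph{arXiv:2510.10981}.

\bibitem[Walker et~al.(2007)]{walker2007}
Walker, S.~G., Lijoi, A. and Pr\"unster, I. (2007) On rates of convergence for posterior distributions in infinite-dimensional models. \emph{Annals of Statistics}, \textbf{35}, 738--746.

\bibitem[Wilkie(1999)]{wilkie1999}
Wilkie, A.~J. (1999) A theorem of the complement and some new o-minimal structures. \emph{Selecta Mathematica}, \textbf{5}, 397--421.

\bibitem[Xie et~al.(2022)]{xie2022}
Xie, S.~M., Raghunathan, A., Liang, P. and Ma, T. (2022) An explanation of in-context learning as implicit Bayesian inference. In \emph{International Conference on Learning Representations}.

\bibitem[Xing(2008)]{xing2008}
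Xing, Y. (2008) Convergence rates of nonparametric posterior distributions. \emph{arXiv:0804.2733}.

\bibitem[Zaheer et~al.(2017)]{zaheer2017}
Zaheer, M., Kottur, S., Ravanbakhsh, S., P\'oczos, B., Salakhutdinov, R. and Smola, A.~J. (2017) Deep sets. \emph{Advances in Neural Information Processing Systems}, \textbf{30}.

\bibitem[Zhang(2006)]{zhang2006}
Zhang, T. (2006) From $\epsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, \textbf{34}, 2180--2210.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:decomp}}\label{app:decomp}

\begin{proof}
Let $z(g)\coloneqq\E\,\E_g[\{\tilde f_T(X,\Dn)-g_\pi(X,\Dn)\}^2]$. Then $0\le z\le4R^2$ and $\lambda_b\int z\,\dd\pi_b\le\mathcal{E}(\tilde f_T)$. By the Cauchy--Schwarz inequality,
\[
\int z\,\dd\mu\le\Bigl\{(\kappa+1)\int z^2\,\dd\pi_b\Bigr\}^{1/2}\le2R\sqrt{(\kappa+1)\,\mathcal{E}(\tilde f_T)/\lambda_b}.
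\]
The claim follows from $(\tilde f_T-g)^2\le2(\tilde f_T-g_\pi)^2+2(g_\pi-g)^2$, since $\mu(\mathcal{G}_b)=1$ and $X$ is independent of $\Dn$.
\end{proof}

\section{Proofs for Section~\ref{sec:tf}}\label{app:tf}

In this appendix, $(\Dn,X,Y)$ is generated from $g\sim\pi$, and $\|W\|_{L^2}\coloneqq(\E\|W\|_2^2)^{1/2}$, where the expectation includes the pretraining data. Predictors are evaluated at $(X,\Dn)$, so that $\mathcal{E}(f)=\|f-g_\pi\|_{L^2}^2$. We use four published results.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item Every uncountable Polish space admits a Borel bijection onto $[0,1]$ with Borel inverse \citep[Theorem~15.6]{kechris1995}.
\item If $\psi:\R\to\R$ is bounded, continuous and non-constant, then the functions $z\mapsto\psi(w^\top z+v)$, with $w\in\R^k$ and $v\in\R$, span a dense subspace of $L^2(\nu)$ for every finite Borel measure $\nu$ on $\R^k$ \citep[Theorem~1]{hornik1991}.
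\item If $E\subseteq\R^j\times\R^k$ is first-order definable, with real constants, in $(\R;+,\cdot,<,\exp,\Phi)$, then the sets $\{z:(\theta,z)\in E\}$, $\theta\in\R^j$, form a VC class. Indeed, this structure is o-minimal because $\exp$ and $\Phi$ are Pfaffian \citep{wilkie1999,speissegger1999}, and the conclusion holds in every o-minimal structure (\citealp{laskowski1992}; \citealp[Chapter~5]{dries1998}).
\item For a uniformly bounded, pointwise measurable class of functions whose subgraphs form a VC class, the supremum over the class of the absolute difference between the sample mean of $T$ i.i.d.\ observations and the population mean tends to zero in expectation \citep[Theorems~2.4.3 and~2.6.7]{vw1996}.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:approx}}

\begin{proof}
Call a map of the form $z\mapsto W_2^\top\rho(W_1^\top z+v)$ a \emph{network}. Each of the three activations is Lipschitz, so networks are Lipschitz. Moreover, $\psi(z)\coloneqq\rho(z+1)-\rho(z)$ is bounded, continuous and non-constant. Hence, by (F2) applied to each output coordinate, networks approximate any bounded Borel map in $L^2$ of any finite measure.

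Let $\iota:\mathcal{X}\times\R\to[0,1]$ be as in (F1). Define the tokens $Z_i\coloneqq(X_i,Y_i,0)$ for $i\le n$ and $Z_{n+1}\coloneqq(X,0,1)$, and set
\[
\varphi(x,y,0)\coloneqq\bigl(\iota(x,y)^k\bigr)_{k=1}^n,\qquad
\varphi(x,y,1)\coloneqq0,\qquad
\bar\varphi\coloneqq\frac1{n+1}\sum_{i=1}^{n+1}\varphi(Z_i).
\]
By Newton's identities, the map $u\mapsto(\sum_iu_i^k)_{k=1}^n$ is injective on the compact set $\{0\le u_1\le\cdots\le u_n\le1\}$, so it has a continuous inverse on its image. Thus the examples, listed in increasing order of $\iota$, are a Borel function of $\bar\varphi$. As $g_\pi$ is symmetric, there is a bounded Borel function $F:\R^{d+n}\to\R$ with $g_\pi(X,\Dn)=F(X,\bar\varphi)$.

First choose a network $N_2$ with $\|N_2(X,\bar\varphi)-F(X,\bar\varphi)\|_{L^2}\le\epsilon/2$, and let $\Lambda>0$ be a Lipschitz constant for it. Then, using the sum of the laws of $Z_1$ and $Z_{n+1}$, choose a network $N_1$ with $\|N_1(Z_i)-\varphi(Z_i)\|_{L^2}\le\epsilon/(2\Lambda)$ for all $i\le n+1$. With $\bar N_1\coloneqq(n+1)^{-1}\sum_{i=1}^{n+1}N_1(Z_i)$, the triangle inequality gives
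\[
\|N_2(X,\bar N_1)-g_\pi\|_{L^2}\le\Lambda\|\bar N_1-\bar\varphi\|_{L^2}+\epsilon/2\le\epsilon .
\]

It remains to compute $N_2(X,\bar N_1)$ with a Transformer. Let $\df^\circ$ be the larger of the widths of $N_1$ and $N_2$, and reserve two disjoint sets $I,I'$ of $n$ padding columns. All parameters not mentioned below are zero, so the first attention layer and all blocks after the second are identities. The first FFN layer writes $N_1(Z_i)$ into columns $I$ of row $i$. In the second attention layer, $Q_1=K_1=0$ and $V_1$ copies columns $I$ to columns $I'$. The attention weights all equal $1/(n+1)$, so this layer writes $\bar N_1$ into columns $I'$ of every row. The second FFN layer applies $N_2$ to columns $1,\ldots,d$ and $I'$, and adds the result to column $d+1$. Entry $(n+1,d+1)$ was zero, and now equals $N_2(X,\bar N_1)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:learn}}

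\begin{proof}
Fix $B\ge R$, and let a superscript $B$ denote clipping at level $B$. Write $\mathcal{F}=\{f_\theta:\theta\in\R^j\}$, where $\theta$ lists the parameters. The function
\[
(\theta,D,x,y)\mapsto\{y^B-f_\theta^B(x,D)\}^2
\]
is bounded and continuous. It is built from finitely many arithmetic operations, maxima, minima and applications of $\exp$ and $\Phi$, so its subgraph is definable in the sense of (F3). Continuity in $\theta$ gives pointwise measurability. By (F3) and (F4), the supremum $\Delta_T$ over $\theta$ of the absolute difference between its pretraining average and its expectation satisfies $\E\Delta_T\to0$.

Clipping is $1$-Lipschitz, so $(y^B-f^B)^2\le(y-f)^2$. Hence, for any fixed $f\in\mathcal{F}$ with $\mathcal{E}(f)<\infty$,
\[
\|Y^B-\hat f_T^B\|_{L^2}^2\le\E\hat{\mathcal{R}}_T(\hat f_T)+\E\Delta_T\le\|Y-f\|_{L^2}^2+\frac1T+\E\Delta_T .
\]
Next, $\tilde f_T=\clip_R\circ\hat f_T^B$ and $|g_\pi|\le R$. Also, $g_\pi$ is the conditional expectation of $Y$ given $X$, $\Dn$ and the pretraining data. Therefore
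\[
\mathcal{E}(\tilde f_T)\le\|\hat f_T^B-g_\pi\|_{L^2}^2=\|Y-\hat f_T^B\|_{L^2}^2-\|Y-g_\pi\|_{L^2}^2 .
\]
The last two displays and the triangle inequality yield
\[
\limsup_{T\to\infty}\mathcal{E}(\tilde f_T)\le\bigl(\|Y-f\|_{L^2}+\|Y-Y^B\|_{L^2}\bigr)^2-\|Y-g_\pi\|_{L^2}^2 .
\]
As $B\to\infty$, the right-hand side tends to $\|Y-f\|_{L^2}^2-\|Y-g_\pi\|_{L^2}^2=\mathcal{E}(f)$.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:balls}}

We use three standard properties of the wavelet basis (\citealp{cohen1993}; \citealp[Sections~4.3.5 and~4.3.6]{gine2021}). The last two hold because the functions at level $\ell$ are rescaled translates, along a grid with mesh of order $2^{-\ell}$, of finitely many compactly supported $C^1$ functions.
\begin{enumerate}[label=(W\arabic*),leftmargin=3.2em]
\item The $\Psi_{\ell,\gamma}$ are orthonormal in $L^2([0,1]^p)$, and $|\Gamma_\ell|\le C2^{\ell p}$.
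\item On $[0,1]^p$, we have $\sum_\gamma|\Psi_{\ell,\gamma}|\le C2^{\ell p/2}$ and $\sum_\gamma\|\nabla\Psi_{\ell,\gamma}\|_2\le C2^{\ell(p/2+1)}$.
\item For each $\tau\in(0,1]$, there are $c_\tau>0$ and $\ell_\tau\ge\ell_0$ such that, for $\ell\ge\ell_\tau$, every axis-parallel cube of side $\tau$ in $[0,1]^p$ contains the supports of at least $c_\tau2^{\ell p}$ wavelets of level $\ell$.
\end{enumerate}
Fix $a=(\alpha,p)$. In the Besov setting, the steps that concern $U$ are simply omitted.

\begin{proof}[Proof of~\eqref{eq:thick}]
By (W2), level $\ell$ of~\eqref{eq:link} is bounded by $C2^{-\ell\alpha}$ and is $C2^{\ell(1-\alpha)}$-Lipschitz. With $\theta\coloneqq(\alpha\wedge1)/2$, it follows that
\[
|G(v)-G(v')|\le C\sum_\ell2^{-\ell\alpha}\bigl(2^\ell\|v-v'\|_2\bigr)^\theta\le C\|v-v'\|_2^\theta ,
\]
where we used $1\wedge z\le z^\theta$. Let $h\in\mathcal{G}_a$ have coefficients $\zeta^\circ_{\ell,\gamma}$ and matrix $U^\circ$. For an integer $j\ge\ell_0$, consider the event that
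\[
|\zeta_{\ell,\gamma}-\zeta^\circ_{\ell,\gamma}|\le4^{-\alpha(j-\ell)}\ \text{ for all }\ell\le j,\ \gamma\in\Gamma_\ell,
\qquad\text{and}\qquad\|U-U^\circ\|_{\mathrm{op}}\le\delta\coloneqq2^{-j\alpha/\theta}.
\]
On this event, (W2) gives
\[
\|g-h\|_\infty\le C\sum_{\ell\le j}2^{-\ell\alpha}4^{-\alpha(j-\ell)}+C\sum_{\ell>j}2^{-\ell\alpha}+C\delta^\theta\le C_32^{-j\alpha}.
\]
Each constraint on a coefficient holds with probability at least $(c_0/2)4^{-\alpha(j-\ell)}$. The constraint on $U$ holds with probability at least $(\delta/3)^{dp}$. Indeed, all operator norm balls of radius $\delta$ centred in $V_p(\R^d)$ have the same probability by orthogonal invariance, and a maximal $\delta$-separated subset of $V_p(\R^d)$ has at most $(3/\delta)^{dp}$ points by comparison of volumes. By independence and (W1), minus the logarithm of the probability of the event is at most
\[
C\sum_{\ell\le j}2^{\ell p}(1+j-\ell)+Cj\le C2^{jp}.
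\]
Now take the least $j\ge\ell_0$ with $C_32^{-j\alpha}\le\epsilon$. Since $\epsilon\le1$, it satisfies $2^{jp}\le C\epsilon^{-p/\alpha}$.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:thin}]
We may assume that $h\in L^2(P_X)$, as otherwise the set in question is empty. Condition on $U$. There is a cube $Q\subseteq\mathcal{X}$ such that $P_X\ge c\,\mathrm{Unif}(Q)$ and $u$ maps $\mathrm{Unif}(Q)$ to the uniform distribution on an axis-parallel cube $u(Q)$ of side $\tau$, with $c,\tau>0$ not depending on $U$. In the Besov setting this is the assumption on $P_X$. In the multi-index setting, inscribe $Q$ in the given ball, with edges parallel to an orthonormal basis that extends the columns of $U$.

Fix $\ell\ge\ell_\tau$, let $I$ index the wavelets of level $\ell$ supported in $u(Q)$, and put $N\coloneqq|I|\ge c_\tau2^{\ell p}$. The functions $\tau^{p/2}\Psi_{\ell,\gamma}\circ u$, $\gamma\in I$, are orthonormal in $L^2(\mathrm{Unif}(Q))$, and their inner products with $g$ are $\tau^{-p/2}\omega_\ell\zeta_{\ell,\gamma}$. Write their inner products with $h$ as $\tau^{-p/2}\omega_\ell z_\gamma$, so that $z_\gamma$ is non-random given $U$. Bessel's inequality gives
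\[
\|g-h\|^2\ge c\,\omega_\ell^2\sum_{\gamma\in I}(\zeta_{\ell,\gamma}-z_\gamma)^2
\ge c_3^2\,2^{-2\ell\alpha}\cdot\frac1N\sum_{\gamma\in I}(\zeta_{\ell,\gamma}-z_\gamma)^2 .
\]
Let $\eta\coloneqq c_0e^{-2}$. The coefficients have densities at most $1/(2c_0)$, and $\int_\R e^{-z^2/\eta^2}\,\dd z\le2\eta$. So by Markov's inequality, still conditionally on $U$,
\[
\mathbb{P}\Bigl(\sum_{\gamma\in I}(\zeta_{\ell,\gamma}-z_\gamma)^2\le\eta^2N\Bigr)
\le e^N\prod_{\gamma\in I}\E e^{-(\zeta_{\ell,\gamma}-z_\gamma)^2/\eta^2}\le(e\eta/c_0)^N=e^{-N}.
\]
Averaging over $U$, we get $\pi_a(g:\|g-h\|\le c_3\eta2^{-\ell\alpha})\le\exp(-c_\tau2^{\ell p})$ for all $\ell\ge\ell_\tau$. For $\epsilon\le\epsilon_*\coloneqq c_3\eta2^{-\ell_\tau\alpha}$, take the largest $\ell$ with $c_3\eta2^{-\ell\alpha}\ge\epsilon$. Then $2^{\ell p}\ge c\epsilon^{-p/\alpha}$, which gives~\eqref{eq:thin}. For $\epsilon>\epsilon_*$, the bound is trivial once $c_1\le\epsilon_*^{s_a}\log2$.
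\end{proof}

\subsection{Proof of Lemma~\ref{lem:holder}}

\begin{proof}
Completing the square shows that, for $g,h\in\mathcal{G}$ and $t\in\R$,
\begin{equation}\label{eq:gauss}
\int q_h^tq_g^{1-t}=\biggl[\int_{\mathcal{X}}\exp\Bigl\{\frac{t(t-1)}{2\sigma^2}(g-h)^2\Bigr\}\,\dd P_X\biggr]^n .
\end{equation}

\emph{(a)} Let $A\coloneqq\{g:\|g-h\|_\infty\le\epsilon_a\}$. By \eqref{eq:thick} and~\eqref{eq:rates}, $\pi(A)\ge\lambda_a\exp(-C_1n\epsilon_a^2)$. Moreover, $m\ge\pi(A)\int q_g\,\dd\pi(g\mid A)$. Jensen's inequality for $z\mapsto z^{-2}$, followed by~\eqref{eq:gauss} with $t=3$, gives
\[
J(h)\le\frac1{\pi(A)^2}\int\Bigl(\int\frac{q_h^3}{q_g^2}\Bigr)\,\dd\pi(g\mid A)
\le\lambda_a^{-2}\exp\bigl\{(2C_1+3/\sigma^2)n\epsilon_a^2\bigr\}.
\]
As $n\epsilon_a^2\ge1$, the factor $\lambda_a^{-2}$ can be absorbed into the exponent.

\emph{(b)} Inequality~\eqref{eq:key} is H\"older's inequality with exponents $4,4,2$, applied to
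\[
\frac{q_hq_g}{m}=\Bigl(\frac{q_h^3}{m^2}\Bigr)^{1/4}\Bigl(\frac{q_g^3}{m^2}\Bigr)^{1/4}\bigl(\sqrt{q_hq_g}\bigr)^{1/2}.
\]
By convexity, there is $c_2>0$ such that $e^{-z/(8\sigma^2)}\le1-2c_2z$ for $z\in[0,4R^2]$. So~\eqref{eq:gauss} with $t=1/2$ gives $\int\sqrt{q_hq_g}\le(1-2c_2\|g-h\|^2)^n\le\exp(-2c_2n\|g-h\|^2)$.

\emph{(c)} Apply H\"older's inequality with exponents $3$ and $3/2$ to $wq_h\le(q_h^3/m^2)^{1/3}(wm)^{2/3}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rate}}

\begin{proof}
Fix $h\in\mathcal{G}_b$, and for $a\in\mathcal{A}$ define a measure $\nu_a$ on $\mathcal{G}_a$ by
\[
\dd\nu_a(g)\coloneqq\lambda_a\Bigl(\int\frac{q_hq_g}{m}\Bigr)\,\dd\pi_a(g).
\]
Then $\nu\coloneqq\sum_a\nu_a$ is the expected posterior distribution under $h$, and in particular a probability measure. By~\eqref{eq:gpi}, Jensen's inequality and Fubini's theorem,
\begin{equation}\label{eq:jensen}
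\E_h\|g_\pi(\cdot,\Dn)-h\|^2\le\int\|g-h\|^2\,\dd\nu(g).
\end{equation}
Define $M>0$ by $c_2M^2=1+C_2/2$, and let $\delta_a\coloneqq\epsilon_a\vee\epsilon_b$ and $B_a\coloneqq\{g\in\mathcal{G}_a:\|g-h\|\le M\delta_a\}$. For $g\in\mathcal{G}_a\setminus B_a$, parts (a) and (b) of Lemma~\ref{lem:holder} give
\[
\int\frac{q_hq_g}{m}\le\exp\Bigl(\frac{C_2}2n\delta_a^2-c_2M^2n\delta_a^2\Bigr)\le e^{-n\epsilon_b^2}.
\]
Hence $\nu_a(\mathcal{G}_a\setminus B_a)\le e^{-n\epsilon_b^2}$ for every $a$. If $s_a\le s_b$, then $B_a$ has radius $M\epsilon_b$.

If instead $s_a>s_b$, then $\delta_a=\epsilon_a$, and we also bound $\nu_a(B_a)$. The function $w\coloneqq\lambda_am^{-1}\int_{B_a}q_g\,\dd\pi_a(g)$ takes values in $[0,1]$, and satisfies $\int wq_h=\nu_a(B_a)$ and $\int wm\le\pi_a(B_a)$. By parts (a) and (c) of Lemma~\ref{lem:holder} and by~\eqref{eq:thin},
\[
\nu_a(B_a)\le2\exp\Bigl(\frac{C_2}3n\epsilon_b^2-\frac{2c_1}3M^{-s_a}n\epsilon_a^2\Bigr)\le Ce^{-n\epsilon_b^2},
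\]
where the last step holds for all $n$ because $\epsilon_a/\epsilon_b\to\infty$ as $n\to\infty$.

Summing over the finite set $\mathcal{A}$, we obtain $\nu(g:\|g-h\|>M\epsilon_b)\le Ce^{-n\epsilon_b^2}$. The right-hand side of~\eqref{eq:jensen} is therefore at most $M^2\epsilon_b^2+4R^2Ce^{-n\epsilon_b^2}$. This is at most a constant multiple of $\epsilon_b^2$, since $n\epsilon_b^2$ is a positive power of $n$. None of the constants depends on $h$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
By Theorem~\ref{thm:approx} and Proposition~\ref{prop:learn}, we can choose $\df^\circ$ so that, for each architecture in the statement and all sufficiently large $T$,
\[
\mathcal{E}(\tilde f_T)\le\frac{\min_a\lambda_a}{16R^2(\kappa+1)n^2}.
\]
If $\chi^2(\mu,\pi_b)\le\kappa$, then Propositions~\ref{prop:decomp} and~\ref{prop:rate} give $\RICL(\tilde f_T)\le1/n+2C\epsilon_b^2\le(1+2C)\epsilon_b^2$, where $C$ is the constant of Proposition~\ref{prop:rate}.
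\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Choose $\Lambda\ge1$ with $\mu(\dd\mu/\dd\pi_b>\Lambda)\le1/4$. If $\chi^2(\mu,\pi_b)\le\kappa$, then $\Lambda=4(\kappa+1)$ will do, by Markov's inequality. Fix a predictor $f$ and $\eta>0$. Let $w_g(D)$ be the indicator that $\|f(\cdot,D)-g\|\le\eta\epsilon_b$, and let $v(g)\coloneqq\int w_gq_g$ be the probability of this event under $g$. For every $D$, \eqref{eq:thin} gives $\int w_g(D)\,\dd\pi_b(g)\le2\exp(-c_1\eta^{-s_b}n\epsilon_b^2)$. By parts (a) and (c) of Lemma~\ref{lem:holder}, Jensen's inequality and Fubini's theorem,
\[
\int v\,\dd\pi_b\le e^{C_2n\epsilon_b^2/3}\Bigl\{\int\Bigl(\int w_gm\Bigr)\,\dd\pi_b(g)\Bigr\}^{2/3}
\le2\exp\Bigl\{\frac{C_2-2c_1\eta^{-s_b}}3\,n\epsilon_b^2\Bigr\}.
\]
Since $n\epsilon_b^2\ge1$, we can choose $\eta$, depending on $\mu$ only through $\Lambda$ and not depending on $n$ or $f$, so that the right-hand side is at most $1/(4\Lambda)$. Then $\int v\,\dd\mu\le\Lambda\int v\,\dd\pi_b+1/4\le1/2$, and hence
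\[
\RICL(f)\ge\eta^2\epsilon_b^2\int(1-v)\,\dd\mu\ge\frac{\eta^2}2\,n^{-2\beta/(2\beta+r)}.\qedhere
\]
\end{proof}

\end{document}
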